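# Global Convergence of Full Newton Steps for a Smooth, Necessarily Nonalgebraic, Form of the Centering Equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Full-Newton step methods linearize an equivalent form of the centering equation $x_is_i=\mu$ and rely on staying close to the central path. We ask whether some equivalent form makes closeness unnecessary. We construct a $C^\infty$ function $\phi$ on the plane, independent of the dimension and the data, such that the undamped Newton method with the equations $\phi(x_i/\sqrt\mu,s_i/\sqrt\mu)=0$ converges from every starting point. This holds for every $\mu>0$ and every strictly feasible linear optimization or monotone linear complementarity problem. The final rate is quadratic, and the iterates may leave the positive orthant. We also prove that a $C^2$ function with this property, even for linear optimization alone, cannot be semialgebraic and cannot have a polynomial iteration bound on monotone problems in one variable.

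**Key words:** *linear optimization, full-Newton step, equivalent transformation, global convergence, smoothing function*

**Mathematics Subject Classification:** *90C51, 90C05, 90C33, 65H10*

## 1 Introduction

Primal-dual interior-point methods for linear optimization (LO) apply Newton's method to the feasibility equations and the centering equation $xs=\mu e$. Roos [16] gave an infeasible method that takes only full Newton steps, and later removed its centering steps [17]. It needs a starting point that dominates an optimal solution, and it changes $\mu$ so slowly that the iterates never leave a small neighborhood of the central path.

Darvay [7] observed that an equivalent equation $\psi(x_is_i/\mu)=\psi(1)$ has the same solutions but different Newton directions. Kheirfam [12] asked which transformations keep the one-step infeasible method well defined, and showed that the bounded function $\psi(t)=\sqrt t/(2(1+\sqrt t))$ does. Illés, Rigó and Török [9] analyzed a whole class of transformations. These analyses are all confined to a neighborhood of the path.

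Smoothing methods use equivalent equations that are defined on the whole plane, such as those of Chen and Harker [5] and Kanzow [10]. Their global convergence is obtained by line searches or path following, as in Burke and Xu [4] and Dai et al. [6]. For piecewise linear reformulations, undamped Newton steps are known to cycle [1, 2]. The classical global theorem for undamped steps requires convexity and a nonnegative inverse Jacobian [14, Section 13.3], which LO does not provide.

This leads to the strongest form of the question in [12]: *is there one equivalent form of the centering equation for which full Newton steps converge on every strictly feasible problem, from every starting point?* We answer it for $C^2$ equations on the plane, applied coordinate by coordinate.

Such a form exists and can be taken $C^\infty$ (Theorem 4.5). It works in every dimension, also for monotone linear complementarity problems (LCPs), without a step size, a neighborhood or a bound on the solution. The iterates need not stay positive. However, no such form is semialgebraic, and none has a polynomial iteration bound on monotone problems in one variable (Theorem 5.5). We know of no earlier result of either kind for the centering equation. There is a parallel in polynomial root finding, where generally convergent rational iterations do not exist in degree four and higher [13] but do exist if complex conjugation is allowed [18].

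The positive result rests on a dissipation inequality, in the sense of Willems [19], for a single coordinate. The negative result separates periodic orbits by a hyperplane. This idea is related to the multipliers of Zames and Falb [20], to the exactness theorem of Kharitenko and Scherer [11], and to the cycles of Goujaud, Taylor and Dieuleveut [8].

Section 2 describes Newton's method for a general centering function. Section 3 defines the new function and the algorithm, and Section 4 proves convergence. Section 5 proves the impossibility theorem, and Section 6 concludes.

## 2 Preliminaries

We consider the pair
$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m$ and $0\le m\le n$. The pairs $(x,s)$ that satisfy the linear equations for some $y$ form an $n$-dimensional affine space $\mathcal M$. It is *monotone*:
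$$(x-x')^T(s-s')\ge0\quad\text{for all }(x,s),(x',s')\in\mathcal M. \tag{2.1}$$
A *monotone problem* is any $n$-dimensional affine subspace of $\mathbb R^{2n}$ satisfying (2.1). This includes the monotone LCPs. The interior point condition (IPC) holds if $\mathcal M$ contains a positive point. A $\mu$-*center* is a positive point of $\mathcal M$ with $xs=\mu e$, where $e$ is the all-one vector. By (2.1) there is at most one.

Let $H=\{(x,s)\in\mathbb R^2: x>0,\ xs=1\}$. A *centering function* is a function $\phi\in C^2(\mathbb R^2)$ with zero set $H$ and $\phi_x,\phi_s>0$. The sign condition is no restriction. If a partial derivative vanishes somewhere, the Newton system is singular there for an LO problem with $n=1$. Otherwise both derivatives have the same constant sign, because $H$ is a decreasing curve.

The $\mu$-center solves
$$(x,s)\in\mathcal M,\qquad \phi(x_i/\sqrt\mu,\ s_i/\sqrt\mu)=0,\quad i=1,\dots,n. \tag{2.2}$$
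Dividing all variables by $\sqrt\mu$, we take $\mu=1$ in the proofs. The *Newton line* of $z\in\mathbb R^2$ is
$$\ell(z)=\{z_+:\ \phi(z)+\nabla\phi(z)^T(z_+-z)=0\}.$$
It has negative slope, and it is the tangent to $H$ when $z\in H$.

**Lemma 2.1.** *The Jacobian of (2.2) is nonsingular everywhere. The full Newton step from any $(x,s)$ leads to the unique point of $\mathcal M$ whose $i$th coordinate pair lies on $\ell(x_i,s_i)$ for every $i$.*

*Proof.* A vector in the kernel satisfies $\Delta s_i=-d_i\Delta x_i$ with $d_i>0$. It also satisfies $\Delta x^T\Delta s\ge0$ by (2.1), so it is zero. A full step solves the linear equations exactly, which gives the second statement. □

## 3 The New Centering Function and the Algorithm

For $z=(x,s)\in\mathbb R^2$ put
$$t=x+s,\qquad r=\sqrt{(x-s)^2+4},\qquad \gamma=r-t,\qquad \omega=xs-1=-\tfrac14\gamma(r+t).$$
Here $-\gamma$ is the smoothing function of [5, 10]. We have $\gamma\le0$ exactly when $x,s>0$ and $\omega\ge0$.

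Let $\eta>0$ be a parameter. In Sections 3 and 4, $C$ denotes positive absolute constants that do not depend on $\eta$. We impose finitely many absolute upper bounds on $\eta$ as they arise.

For $\gamma\ge0$ define
$$M=1+r\gamma,\qquad w=t+\frac rM,\qquad F_1=-\frac{\sinh 5w}{5\eta},\qquad \zeta=\zeta(w)=\frac{\eta}{\cosh5w}.$$
With $\Lambda=\eta^{-2}\exp(11r)$, divide the plane into
$$R_1=\{\gamma<0\},\qquad R_2=\{0\le\gamma\le\exp(-\Lambda)\},\qquad R_3=\{\gamma>\exp(-\Lambda)\}.$$
Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty]$. On $R_2$ put
$$F_2=\log\frac{r+t}4+\frac{\sinh\omega}\eta,\qquad F=F_1+\chi\Big(\frac{\log(1/\gamma)}\Lambda\Big)(F_2-F_1).$$
The new function is
$$\phi=\begin{cases}\omega\exp(\eta^{-1}\sinh\omega)&\text{on }R_1,\\ -\gamma\exp(F)&\text{on }R_2,\\ -\gamma\exp(F_1)&\text{on }R_3.\end{cases}\tag{3.1}$$
Above $H$ it is a transformation of Darvay's type. The thin layer $R_2$ only joins the other two formulas smoothly.

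**Lemma 3.1.** *For small $\eta$, (3.1) is a $C^\infty$ centering function. On $R_2\setminus H$, with $F$ regarded as a function of $(r,\gamma)$,*
$$-\tfrac12\le\gamma F_\gamma\le\gamma\Lambda,\qquad |F_r|\le\Lambda. \tag{3.2}$$

*Proof.* The first formula in (3.1) holds on the open set $\gamma<\exp(-2\Lambda)$, and $\chi$ joins the last two smoothly. So $\phi$ is smooth, and it has the sign of $-\gamma$.

On $R_2$ we have $1\le w\le2r$ and $|\omega|\le1$. Hence $F_2>F_1$, and $F_1$, $F_2$ and their first partial derivatives are at most $Cr^2\exp(10r)/\eta\le C\eta\Lambda$ in absolute value. Put $\tau=\log(1/\gamma)/\Lambda$. Differentiating the cutoff contributes $-\chi'(\tau)(F_2-F_1)/\Lambda\in[-C\eta,0]$ to $\gamma F_\gamma$. It contributes $-11\tau\chi'(\tau)(F_2-F_1)$ to $F_r$, and $\chi'(\tau)=0$ unless $1\le\tau\le2$. This gives (3.2).

It remains to check that $\nabla\phi>0$. This is clear on $R_1\cup H$. The entries of $-\nabla\gamma$ are $1\mp(x-s)/r\ge2/r^2$. On $R_2\setminus H$, the gradient is a positive multiple of $-(1+\gamma F_\gamma)\nabla\gamma-\gamma F_r\nabla r$, which is positive because $\gamma\Lambda<r^{-2}$. On $R_3$, it is a positive multiple of $-\nabla\gamma+(\gamma/\zeta)\nabla w$, and
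$$\nabla w=(1+M^{-2})\nabla t-(r^2-1)M^{-2}\nabla\gamma>0. \tag{3.3}$$
□

To treat feasible LO problems without the IPC, we use the perturbed problems of [16]. Let $r_b^0=b-Ae$ and $r_c^0=c-e$. The pair $(P_\nu),(D_\nu)$ has $b-\nu r_b^0$ and $c-\nu r_c^0$ in place of $b$ and $c$. The algorithm in Figure 1 sets $\nu$ and $\mu$ once and never updates them.

> **Input:** an accuracy $\epsilon>0$ and any point $(x,y,s)$.
>
> Set $\mu:=\nu:=\min\{1,\ \epsilon/\max\{2n,\|r_b^0\|,\|r_c^0\|\}\}$.
>
> **repeat** one full Newton step for (2.2), with $\phi$ from (3.1) and the linear equations of $(P_\nu),(D_\nu)$,
>
> **until** $x>0$, $s>0$ and $x^Ts\le\epsilon$.

Figure 1: The algorithm.

## 4 Analysis of the Algorithm

We study one coordinate pair $z$ and an *arbitrary* point $z_+=z+(\Delta x,\Delta s)$ of $\ell(z)$. A subscript $+$ denotes a value at $z_+$. Put
$$E=4\Delta x\,\Delta s.$$
We construct a bounded potential $\rho\ge0$ such that
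$$\rho_+-\rho+E\le-S/4 \tag{4.1}$$
for a quantity $S\ge0$ defined separately in each region. By (2.1), the terms $E$ have a nonnegative sum over the coordinates once the iterates lie in $\mathcal M$. So the total potential decreases, whatever the dimension.

### 4.1 A bounded potential

Let $g(\gamma)=\gamma-\gamma^2/2$ on $[0,1]$ and $g=1/2$ on $[1,\infty)$. Then
$$0\le g\le\min\{\gamma,1/2\},\qquad 0\le1-g'\le2g.$$
Let $p(w)=\zeta(w)$ for $w\ge1$, and $p(w)=\zeta(1)+5\tanh(5)\int_w^1\zeta$ for $w\le1$. Then $0<p\le C\eta$ and $p'=-\kappa\zeta$, where $\kappa=5\tanh(5\max\{w,1\})\in[4.5,5]$.

For $\omega\ge0$ put $\sigma(\omega)=\omega/(1+\eta^{-1}\omega\cosh\omega)$. Then $\sigma\le\min\{\omega,\eta/\cosh\omega\}$ and $\sigma'\le1$. Define
$$\rho=2p(w)g(\gamma)\ \text{ if }\gamma\ge0,\qquad \rho=4\int_0^\omega\sigma\ \text{ if }\gamma\le0.$$
If $0\le\gamma\le1$, then $w\ge t\ge1$, so $p=\zeta$. Therefore
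$$\rho\le C\eta\ \text{ everywhere},\qquad \rho\le2\omega^2\ \text{ if }\gamma\le0,\qquad \rho\ge\zeta\gamma\ \text{ if }0\le\gamma\le1. \tag{4.2}$$

Write $\Delta t=\Delta x+\Delta s$, $h=(\Delta x-\Delta s)/r$ and $\delta=\nabla\gamma^T(z_+-z)$. Direct calculation gives
$$\delta+\Delta t=(x-s)h,\qquad |\delta+\Delta t|\le r|h|,\qquad E=-2\delta\Delta t-\delta^2-4h^2. \tag{4.3}$$
Since $r_+^2=(r+(x-s)h)^2+4h^2$, we also have
$$\gamma_+=\gamma+\delta+q,\qquad q\ge0,\qquad q\le2h^2\ \text{ if }|h|\le\tfrac12. \tag{4.4}$$
If $\gamma\ge0>\gamma_+$, then $|\gamma_+|\le|\delta|$. As $r_+\le r(1+|h|)$, in that case
$$\omega_+=\tfrac14|\gamma_+|(2r_++|\gamma_+|)\le\tfrac12r|\delta|\,(1+|h|+|\delta|/4). \tag{4.5}$$

We set $S_0=10^{-3}$.

### 4.2 Upper bound for the potential after a full step

**Lemma 4.1.** *If $z\in R_1$, then (4.1) holds with $S=\sigma^2+E^-$, where $\sigma=\sigma(\omega)$ and $E^-=\max\{-E,0\}$.*

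*Proof.* The Newton line is $s\Delta x+x\Delta s=-\sigma$. Hence $E\le\sigma^2/(1+\omega)\le\min\{\sigma^2,\sigma\}$, and
$$\omega_+=\omega-\sigma+E/4,\qquad E/4\le\omega_+\le\omega-3\sigma/4. \tag{4.6}$$
Also $sx_++xs_+=2xs-\sigma>0$, so $z_+$ has a positive coordinate. From $\sigma'\le1$ we get
$$4\int_{\omega-3\sigma/4}^{\omega}\sigma\ \ge\ \tfrac{15}8\sigma^2.$$

If $\omega_+\ge0$, then $\gamma_+\le0$ and $\rho_+-\rho\le-\frac{15}8\sigma^2$.

If $\omega_+<0$, then $g(\gamma_+)\le2|\omega_+|$. Indeed, $|\omega_+|\ge\gamma_+/2$ when $t_+\ge0$, and $x_+s_+<0$ when $t_+<0$. By (4.6), $\rho_+\le C\eta E^-$, while $\rho\ge\frac{15}8\sigma^2$.

In both cases, adding $E\le\sigma^2-E^-$ proves (4.1). □

**Lemma 4.2.** *If $z\in R_2$, then (4.1) holds with $S=\zeta\gamma+4h^2$.*

*Proof.* For $\gamma>0$ the Newton line is
$$(1+\gamma F_\gamma)\delta=-\gamma\big(1+F_r(\delta+\Delta t)\big).$$
By (3.2), (4.3) and $r\le\Lambda$,
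$$|\delta|\le2\gamma(1+\Lambda^2|h|),\qquad \gamma+\delta\le2\gamma(\gamma\Lambda+\Lambda^2|h|).$$
These bounds also hold on $H$, where $\delta=0$. Now $\zeta\ge1/\Lambda$, and $\gamma\Lambda^6\le\eta^2/8$ for small $\eta$. It follows that
$$r|\delta|\le\eta\sqrt S,\qquad \gamma+\delta\le S. \tag{4.7}$$
So (4.3) gives $E\le-4h^2+2\eta S$, and (4.2) gives $E-\rho\le-(1-2\eta)S$.

It remains to show that $\rho_+\le C\eta S$. If $S>S_0$, this follows from (4.2). If $S\le S_0$ and $\gamma_+\ge0$, then $\rho_+\le C\eta\gamma_+\le C\eta S$ by (4.4) and (4.7). If $S\le S_0$ and $\gamma_+<0$, then $\omega_+\le\eta\sqrt S$ by (4.5), so $\rho_+\le2\eta^2S$. □

For $z\in R_3$ put
$$\alpha=\frac{M^2}{M^2+1},\qquad \beta=\frac{r^2-1}{M^2+1},\qquad \lambda=\nabla w^T(z_+-z),\qquad \xi=\lambda-\zeta.$$
The Newton line is $\gamma\lambda=\zeta(\gamma+\delta)$. Together with (3.3) and (4.3), this gives
$$\gamma\xi=\zeta\delta,\qquad \Delta t=\alpha\lambda+\beta\delta,\qquad E=-2\alpha\lambda\delta-(2\beta+1)\delta^2-4h^2. \tag{4.8}$$
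In particular $\delta\xi\ge0$.

**Lemma 4.3.** *If $z\in R_3$, then (4.1) holds with $S=g\zeta^2+\delta\xi+(2\beta+1)\delta^2+4h^2$.*

*Proof.* We first bound $\Delta t$. If $\gamma\le1$, then $r\le t+1$ and $|\Delta t|\le|\delta|+r|h|$. If $\gamma\ge1$, then $\beta\le1$, $\zeta^2\le2S$ and $\xi^2=\zeta\delta\xi/\gamma\le S$. Thus
$$|\Delta t|\le4(1+|t|)\sqrt S,\qquad\text{and}\qquad |\Delta t|\le4\sqrt S\ \text{ if }\gamma\ge1. \tag{4.9}$$

*Case 1: $S>S_0$.* Since $2\alpha\ge1$ and $2\zeta|\delta|\le2\zeta^2+\delta^2/2$, (4.8) gives $E\le3\eta^2-S/2$. As $\rho_+\le C\eta$, (4.1) follows for small $\eta$.

*Case 2: $S\le S_0$ and $\gamma_+\ge0$.* We have $pg'=\zeta g'$, so the linearized change of $\rho$ is $\rho_{\rm lin}=-2\kappa\zeta g\lambda+2\zeta g'\delta$. By (4.8),
$$\begin{aligned}E+\rho_{\rm lin}={}&-2\kappa g\zeta^2-2\alpha\delta\xi-(2\beta+1)\delta^2-4h^2\\&-2\kappa g\zeta\xi-2(1-g')\zeta\delta+2(1-\alpha)\zeta\delta.\end{aligned}$$
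The three terms in the second line satisfy
$$\begin{aligned}2\kappa g\zeta|\xi|&\le\kappa g\zeta^2+\kappa\gamma\xi^2\le\kappa g\zeta^2+\tfrac12\delta\xi,\\ 2(1-g')\zeta|\delta|&\le4g\zeta|\delta|\le4g\zeta^2+\tfrac12\delta^2,\\ 2(1-\alpha)\zeta\delta&\le\tfrac43h^2.\end{aligned}$$
The first uses $\eta\le1/10$. The third needs proof only when $\delta>0$. Then $\xi>0$ and $r|h|\ge\Delta t\ge\alpha\zeta+\beta\delta$, so
$$h^2\ge4\alpha\beta\zeta\delta/r^2\ge\tfrac32(1-\alpha)\zeta\delta.$$
Since $\kappa\ge4.5$, we obtain $E+\rho_{\rm lin}\le-S/2$.

Now regard $\rho$ as a function of $(t,\gamma)$ on the convex set $\mathcal D=\{\gamma\ge0,\ t+\gamma\ge2\}$. Its gradient is locally Lipschitz, and its first and second derivatives are bounded by $C\eta(1+|t|)^{-2}$. To see this, note that $p,p',p''$ are bounded by $C\eta\exp(-5|w|)$ for $w\ge1$, and that $p',p''$ obey this bound for all $w$. For $\gamma\le1$ we have $w\ge t\ge1$, and the first two derivatives of $w$ are bounded by $C(1+t)^3$. For $\gamma\ge1$, the function $g$ is constant, $t\le w\le t+1$, and these derivatives of $w$ are bounded by $C$.

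The increment of $(t,\gamma)$ is $(\Delta t,\delta+q)$, and $|\Delta t|\le(1+|t|)/2$ by (4.9). Taylor's formula, (4.4) and (4.9) give $\rho_+-\rho\le\rho_{\rm lin}+C\eta S$. This proves (4.1).

*Case 3: $S\le S_0$ and $\gamma_+<0$.* By (4.4), $\delta=-\vartheta\gamma$ with $\vartheta>1$, so $\gamma<|\delta|\le1$. Then $\lambda\delta=\zeta\gamma\vartheta(\vartheta-1)$ and $\delta\xi=\zeta\gamma\vartheta^2$. By (4.2),
$$2\alpha\lambda\delta+\rho\ge\zeta\gamma(\vartheta^2-\vartheta+1)\ge\tfrac34\delta\xi\ge\tfrac12(\delta\xi+g\zeta^2).$$
Next, $2\beta+1\ge2r^2/(M^2+1)$. Hence $2(M-1)^2/(M^2+1)\le(2\beta+1)\gamma^2\le S_0$, which forces $M\le1.1$. Now (4.2) and (4.5) give
$$\rho_+\le2\omega_+^2\le\tfrac14(M^2+1)(1+\sqrt{S_0})^2(2\beta+1)\delta^2\le\tfrac34(2\beta+1)\delta^2. \tag{4.10}$$
Adding these estimates to the expression for $E$ in (4.8) proves (4.1). □

### 4.3 Boundedness of the iterates

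Since $\rho$ is bounded, its decrease does not by itself confine the iterates. The next lemma does.

**Lemma 4.4.** *Let $z_{k+1}\in\ell(z_k)$ for $k\ge0$, and suppose that the corresponding quantities $S_k$ are summable. Then $x_k+s_k$ is bounded below and $x_ks_k$ is bounded above.*

*Proof.* Discarding finitely many terms, assume that all $S_k\le S_0$. We first bound $t$, considering three kinds of steps.

If $z\in R_1$, then $\omega_+>-1$ by (4.6). As $z_+$ has a positive coordinate, $t_+>0$.

If $z\notin R_1$ and $t\ge0$, then $t_+\ge-1$. This follows from (4.9), whose first inequality also holds on $R_2$ by (4.3) and (4.7).

If $t<0$, then $\gamma>2$, so $\gamma_+\ge1$ and $\lambda=\zeta(1+\delta/\gamma)>0$. Taylor's formula for $w$ on $\mathcal D\cap\{\gamma\ge1\}$, with (4.4) and (4.9), gives $w_+\ge w-CS$. There $t\le w\le t+1$. So during a run of such steps, $t$ decreases by at most $1+C\sum S_k$. Thus $t$ is bounded below.

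Outside $R_1$ we have $xs\le1$ if $t\ge0$, and $xs\le t^2/4$ if $t<0$. A step into $R_1$ has $\omega_+\le1$, by the proof of Lemma 4.2 or by (4.10). Steps within $R_1$ decrease $\omega$, by (4.6). So $xs$ is bounded above. □

### 4.4 Convergence analysis

Fix $\eta$ small enough for Lemmas 3.1 and 4.1–4.3. This choice is independent of the problem.

**Theorem 4.5.** *Let $\phi$ be the $C^\infty$ function (3.1). For every $n$, every monotone problem $\mathcal M$, every $\mu>0$ and every starting point in $\mathbb R^{2n}$, all full Newton steps for (2.2) are well defined. If the IPC holds, the iterates converge to the $\mu$-center, with a quadratic final rate. Otherwise their norms tend to infinity.*

*Proof.* By Lemma 2.1 the iterates $(x^k,s^k)$ exist and lie in $\mathcal M$ for $k\ge1$. Summing (4.1) over $i$ and $k$, and using (2.1) and (4.2), gives
$$\sum_{k\ge1}\sum_{i=1}^nS_i^k\le Cn\eta.$$
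Near any point outside $H$, the quantity $S$ is bounded away from zero. Hence every limit point of the iterates lies in $\mathcal M\cap H^n$ and is the $\mu$-center. Without the IPC there is no limit point, which proves the last statement.

Now let $(\bar x,\bar s)\in\mathcal M$ be positive. By Lemma 4.4, all coordinate pairs stay in a set $\{x+s\ge-K,\ xs\le K\}$ for some $K>0$. On this set,
$$(x-\bar x_i)(s-\bar s_i)\to-\infty\quad\text{as }\|(x,s)\|\to\infty.$$
Indeed, the larger coordinate tends to $+\infty$, and the other is at most $K$ divided by it. So these products are bounded above. Their sum over $i$ is nonnegative by (2.1), so each is also bounded below. The iterates are therefore bounded, and they converge to the $\mu$-center. The rate is quadratic because $\phi$ is smooth and the Jacobian is nonsingular. □

**Corollary 4.6.** *If $(P)$ and $(D)$ are feasible, the algorithm in Figure 1 stops after finitely many steps from every starting point. Its output satisfies $x,s>0$ and*
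$$\max\{x^Ts,\ \|b-Ax\|,\ \|c-A^Ty-s\|\}\le\epsilon.$$

*Proof.* If $(x,s)$ is feasible, then $(1-\nu)(x,s)+\nu(e,e)$ is strictly feasible for the perturbed pair. After one step the residuals equal $\nu r_b^0$ and $\nu r_c^0$. By Theorem 4.5 the iterates converge to a positive point with $x^Ts=n\mu\le\epsilon/2$. □

## 5 Algebraic Centering Functions

From now on $\phi$ is an arbitrary centering function. We call it *globally convergent for LO* if full Newton steps converge from every starting point on every LO problem with the IPC.

### 5.1 Fast functions

For positive integers $x^0$ and $Y$, with $Y$ large, consider the segments
$$\text{(a) from }(x^0,1/Y)\text{ to }(Y,1/Y),\qquad \text{(b) from }(3,-1)\text{ to }(Y,1/Y),$$
and their mirror images under $x\leftrightarrow s$. Each runs from a point $z$ to a point $z^*\in H$, and its line is a monotone problem with $n=1$. Write the Newton iterates from $z$ as $z+\theta_k(z^*-z)$. They satisfy $\theta_{k+1}>\theta_k$ whenever $\theta_k<1$.

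We call $\phi$ *fast* if, for each $x^0$ and all sufficiently large $Y$, each of these segments satisfies
$$\theta_k\ge1\ \text{ for some }k\le Y^{1/3},\qquad\text{or}\qquad \sum_{k\ge0}|1-\theta_k|\le Y^{1/3}. \tag{5.1}$$

We call $\phi$ *polynomial in one variable* if there is a polynomial $\Pi$ with the following property. For every monotone problem with $n=1$ and the IPC, whose rational data and starting point have bit size $L$, all iterates with $k\ge\Pi(L+l)$ are within $2^{-l}$ of the $1$-center, for $l=0,1,\dots$.

**Lemma 5.1.** *If $\phi$ is semialgebraic, or polynomial in one variable, then it is fast.*

*Proof.* Suppose that $\theta_k<1$ for all $k\le Y^{1/3}$. In the polynomial case, $L=O(\log Y)$ and
$$\sum_k|1-\theta_k|\le\Pi(L)+\sum_{l\ge0}2^{-l}\Pi(L+l+1),$$
where we may take $\Pi$ increasing. This is polynomial in $\log Y$.

In the semialgebraic case put $f(\theta)=\phi(z+\theta(z^*-z))$. We use two standard facts [3, Sections 2.6 and 9.3]. A continuous semialgebraic function on $\mathbb R^2$ grows at most polynomially. The sets in a semialgebraic family have a uniformly bounded number of components. So there is a constant $K\ge1$ such that, for large $Y$,
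$$Y^{-K}\le f'\le Y^K,\qquad |f''|\le Y^K\qquad\text{on }[0,2],$$
and $[0,1]$ splits into at most $K$ intervals on which $f$ is convex or concave.

Suppose $\theta_k<\theta_{k+1}<1$ lie in the same interval. Convexity would give $f(\theta_{k+1})\ge0$, so $f$ is concave there. Then, as in Radzik [15],
$$\frac{|f(\theta_{k+1})|}{|f(\theta_k)|}+\frac{f'(\theta_{k+1})}{f'(\theta_k)}\le1,$$
and $|f|f'$ decreases by a factor of at least $4$. This product lies in $[Y^{-5K},Y^{2K}]$ while $1-\theta\ge Y^{-3K}$. Hence $1-\theta_k<Y^{-3K}$ after $O(\log Y)$ steps. From then on, the bounds on $f'$ and $f''$ show that each step at least halves the error. The sum in (5.1) is $O(\log Y)$. □

### 5.2 Cycles

An $N$-*cycle* is a sequence $z_k=(x_k,s_k)$, $k\in\mathbb Z_N$, with $z_{k+1}\in\ell(z_k)$. Given a positive reference point $(\bar x,\bar s)$, put $u_k=x_k-\bar x$ and $v_k=s_k-\bar s$. The *correlation vector* $\Gamma\in\mathbb R^N$ has entries
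$$\Gamma_l=\sum_ku_{k+l}v_k.$$

**Lemma 5.2.** *Let $N\ge5$. Either full Newton steps have a nonconstant periodic orbit on an LO problem with the IPC, or there is $\pi^N\in\mathbb R^N$ with $\|\pi^N\|_\infty=1$ such that*
$$\sum_{i,k}\pi^N_{i-k}u_iv_k\le0 \tag{5.2}$$
*for every $N$-cycle and every positive reference point.*

*Proof.* Let $\mathcal G$ be the set of finite sums of correlation vectors. We first show that it has an interior point.

Write $\ell(z)$ as the graph of the $C^1$ function
$$\Sigma(z,x')=s-\frac{\phi(z)+\phi_x(z)(x'-x)}{\phi_s(z)}.$$
Locally $\partial_s\Sigma=O(|\phi(z)|+|x'-x|)$. Take the reference point $(1,1)$. By the implicit function theorem, each small $u\in\mathbb R^N$ determines an $N$-cycle, with $v$ a $C^1$ function of $u$ and $v(0)=0$. Since
$$\Sigma((x,1/x),x')=\frac1{x'}-\frac{(x'-x)^2}{x^2x'},$$
we get first $s_k-1/x_k=O(\|u\|^2)$ and then
$$v_{k+1}=-u_{k+1}+2u_ku_{k+1}-u_k^2+O(\|u\|^3).$$
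Suppose that $\pi^T\Gamma(u)$ vanishes for all small $u$. Its quadratic part gives $\pi_l=-\pi_{-l}$. The coefficient of $u_iu_0^2$ gives $\pi_{i-1}=0$ for $i\ne0,\pm1$. As $N\ge5$, these relations force $\pi=0$.

So the partial derivatives of $\Gamma(u)$, taken at all small $u$, span $\mathbb R^N$. The map $(u^1,\dots,u^N)\mapsto\sum_j\Gamma(u^j)$ therefore has a surjective derivative somewhere. Thus $\mathcal G$ contains a ball, and by addition it contains arbitrarily large balls.

If no $\pi^N$ exists, finitely many correlation vectors positively span $\mathbb R^N$. Their nonnegative integer combinations come within a fixed distance of every point. Adding a large ball shows that $\mathcal G=\mathbb R^N$. Hence there are cycles $z^{(1)},\dots,z^{(d)}$, one of them nonconstant, whose correlation vectors sum to zero.

Take $n=dN$ coordinates indexed by $(a,j)$. Define $x^k_{(a,j)}=x^{(a)}_{j+k}$ and $s^k_{(a,j)}=s^{(a)}_{j+k}$, and collect the reference points into positive vectors $\bar x,\bar s$. Then
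$$(x^k-\bar x)^T(s^{k'}-\bar s)=\sum_a\Gamma^{(a)}_{k-k'}=0\quad\text{for all }k,k'.$$
Choose $A$ with kernel spanned by the vectors $x^k-\bar x$, and put $b=A\bar x$ and $c=\bar s$. This problem satisfies the IPC, and all $(x^k,s^k)$ satisfy its linear equations. By Lemma 2.1 they form a Newton orbit. □

### 5.3 Loops

Call a step *horizontal* if it keeps $s$ fixed, and *vertical* if it keeps $x$ fixed. A *loop* with base $z^*=(X,1/X)\in H$ is a sequence $(z_k)_{k\in\mathbb Z}$ with $z_{k+1}\in\ell(z_k)$ such that:

- $z_k=z^*$ for all sufficiently negative $k$, and $z_k\to z^*$ as $k\to\infty$;
- from some index on, all steps are horizontal or all are vertical.

Its tail is Newton's method on a line and converges quadratically. So the deviations $u_k=x_k-X$ and $v_k=s_k-1/X$ are summable.

**Lemma 5.3.** *Take one loop, or two loops with the same base. Place them on $\mathbb Z_N$, at a distance tending to infinity with $N$ if there are two. For large $N$ there are $N$-cycles whose deviations from the base differ from the sum of the placed deviations by $o(1)$ in the $\ell_1$-norm.*

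*Proof.* Start near $z^*$ and imitate a loop by prescribing each next abscissa, or each next ordinate in a horizontal tail. Continue until the next loop is due to begin. The resulting points depend continuously on the starting point. For starting points in a small closed disc about $z^*$, the tails converge to $z^*$ uniformly and geometrically.

For large $N$, one full period therefore maps the disc into itself, and Brouwer's theorem gives a cycle. The points at which the loops begin tend to $z^*$. Continuity and the uniform bound on the tails give the $\ell_1$ estimate. □

**Lemma 5.4.** *Let $\phi$ be fast and globally convergent for LO. Then there is a nonzero sequence $\pi$ with $|\pi_l|\le1$, $\pi_l=0$ for $|l|\ge2$, and $\pi_{-1}+\pi_0+\pi_1=0$, such that every loop satisfies*
$$Q:=\sum_{i,k}\pi_{i-k}u_iv_k\le0. \tag{5.3}$$

*Proof.* Lemma 5.2 provides $\pi^N$ for all $N\ge5$. Along a subsequence, $\pi^N_l\to\pi_l$ for each $l\in\mathbb Z$. Lemma 5.3 and (5.2) give (5.3). We determine $\pi$ by testing it on special loops.

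*Step 1: a ramp.* Fix $x^0$ and take $Y$ large. From $z_1=(x^0,1/Y)$, take horizontal steps.

Suppose the first alternative of (5.1) holds for segment (a). At the first step that would reach an abscissa of at least $Y$, the Newton line contains a point on or above $H$. Having negative slope, it meets $H$ at a point $(X,1/X)$ with $X\ge Y$. Move to that point instead, and stay there.

Otherwise continue horizontally forever and put $X=Y$. In both cases,
$$\sum_{k\ge1}|u_k|\le XY^{1/3},\qquad \sum_{k\ge1}|v_k|\le Y^{-2/3}. \tag{5.4}$$

*Step 2: loops with a spike.* Fix $J\ge2$. Let $\mathcal N(x)=x-\phi(x,0)/\phi_x(x,0)$, so that $\mathcal N(x)>x$. Choose the integer $x^0$ larger than $\mathcal N^j(0)$ for all $2\le j\le J$. Then
$$\mathcal N^j(0)<x^0<\mathcal N^j(x^0).$$
For such $j$, let $z_k=(X,1/X)$ for $k\le-j$. Let $z_{1-j}$ be the point of the tangent with abscissa $a\in[0,x^0]$. Determine $z_{2-j},\dots,z_1$ by prescribing the ordinate $\sigma$ at index $0$ and the ordinate $1/Y$ at the other indices.

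As $\sigma\to0$ and $Y\to\infty$, the abscissa $x_1$ tends to $\mathcal N^j(a)$ uniformly in $a$. Fix a small $\sigma_0>0$. For $\sigma=\pm\sigma_0$ and large $Y$, the intermediate value theorem gives an $a$ with $x_1=x^0$. Appending the ramp produces a loop. The ramp is the same for all $j$ and both signs.

As $Y\to\infty$, we have $u_k=-X+O(1)$ for $1-j\le k\le0$. With (5.4),
$$\|u\|_1=O(XY^{1/3}),\qquad |v_0-\sigma|+\sum_{k\ne0}|v_k|=O(Y^{-2/3}). \tag{5.5}$$

*Step 3: $\pi\ne0$.* Suppose that $\pi=0$, and choose $l_N$ with $|\pi^N_{l_N}|=1$. The distance from $l_N$ to $0$ in $\mathbb Z_N$ tends to infinity. Along a further subsequence, $\pi^N_{l_N+l}\to\pi'_l$ for each $l$, with $|\pi'_0|=1$.

Take a spike loop $(u,v)$. Take also the loop with the same base that has $x_0=X(1\pm\varepsilon)$ and $x_k=X$ for $k\ne0$. For small $\varepsilon$, local quadratic convergence shows that its ordinate deviations have $\ell_1$-norm $\varepsilon/X+O(\varepsilon^2)$.

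Place these loops at $0$ and $l_N$, apply (5.2), and let $N\to\infty$. The terms involving only one loop vanish because $\pi=0$. Using both signs, we obtain
$$\varepsilon X\Big|\sum_k\pi'_{-k}v_k\Big|\le\big(\varepsilon/X+O(\varepsilon^2)\big)\|u\|_1.$$
Divide by $\varepsilon X$ and let $\varepsilon\to0$. By (5.5), $\sigma_0=O(Y^{-2/3})$, which is false for large $Y$.

*Step 4: the support of $\pi$.* Put $W_Y=X^{-1}\sum_{k\ge1}\pi_ku_k$. It depends only on the ramp. By (5.5), the spike loops satisfy
$$\frac QX=\sigma\Big(W_Y-\sum_{l=1-j}^0\pi_l\Big)+O(Y^{-1/3}).$$
Since (5.3) holds for both signs of $\sigma$,
$$\lim_{Y\to\infty}W_Y=\sum_{l=1-j}^0\pi_l\qquad(2\le j\le J).$$
As $J$ is arbitrary, $\pi_l=0$ for $l\le-2$. Exchanging $x$ and $s$ preserves the assumptions and reverses $\pi$, so $\pi_l=0$ for $l\ge2$ as well. Then $W_Y=\pi_1(x^0-X)/X\to-\pi_1$, and the case $j=2$ gives $\pi_{-1}+\pi_0+\pi_1=0$. □

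### 5.4 The impossibility theorem

**Theorem 5.5.** *A centering function that is globally convergent for LO is neither semialgebraic nor polynomial in one variable.*

*Proof.* Otherwise $\phi$ is fast by Lemma 5.1, and Lemma 5.4 applies. Write $\Delta x_k=x_{k+1}-x_k$ and $\Delta s_k=s_{k+1}-s_k$. Every loop has $\sum_k\Delta x_k=0$, so (5.3) becomes
$$Q=\sum_k\Delta x_k\,(\pi_1s_k-\pi_{-1}s_{k+1})\le0. \tag{5.6}$$

We use loops with base $(1,1)$, built in five stages:

1. Move along the tangent to $(3,-1)$. This step has $\Delta x\Delta s=-4$.
2. Travel, in a way specified below, to a point with abscissa $X\ge3$.
3. Take vertical steps until the point is very close to $(X,1/X)$.
4. Step to abscissa $1$.
5. Take vertical steps forever.

The vertical steps converge, because they are Newton's method for an LO problem with $n=1$. The Newton line in stage 4 is arbitrarily close to the tangent at $(X,1/X)$. So we may assume that both ordinates of this step lie in $(0,2/X)$. It then contributes $O(1)$ to $Q$ and satisfies $-2\le\Delta x\Delta s\le0$.

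First travel horizontally along $s=-1$. The increment $-\phi/\phi_x$ is continuous and positive on this line, so $X$ can be made arbitrarily large. We get
$$Q=(\pi_{-1}-\pi_1)(X-3)+O(1).$$
Hence $\pi_{-1}\le\pi_1$, and the mirror image gives equality. Thus $Q=-\pi_1\sum_k\Delta x_k\Delta s_k$, with $\pi_1\ne0$ because $\pi\ne0$. The same loop has $\sum_k\Delta x_k\Delta s_k\le-4$, so (5.6) forces $\pi_1<0$. Consequently every loop satisfies
$$\sum_k\Delta x_k\Delta s_k\le0. \tag{5.7}$$

Now travel along the line of segment (b), and stop at the first index $T$ with $\theta_T\ge1/2$. By (5.1), $T\le2Y^{1/3}$. By the Cauchy–Schwarz inequality, these steps contribute at least
$$(Y-3)\sum_{k<T}(\theta_{k+1}-\theta_k)^2\ge\frac{Y-3}{4T}\ge\frac{Y-3}{8Y^{1/3}}$$
to the sum in (5.7). All other steps together contribute at least $-6$. For large $Y$ this contradicts (5.7). □

In particular, undamped Newton steps fail to converge on some strictly feasible LO problem for the function $x+s-\sqrt{(x-s)^2+4}$. The same holds for the smoothed Fischer–Burmeister function $x+s-\sqrt{x^2+s^2+2}$, and for every other semialgebraic centering function.

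## 6 Conclusions

One smooth form of the centering equation makes full Newton steps converge from every starting point on every strictly feasible monotone problem. For feasible LO problems this gives an $\epsilon$-solution from a single system of equations, with no barrier update and no bound on an optimal solution. Among $C^2$ coordinatewise forms on the plane, this property excludes both semialgebraic formulas and polynomial iteration bounds on monotone problems.

We have not computed a value of the absolute constant $\eta$, and we give no upper bound on the number of iterations. The failure of polynomiality is proved on one-variable monotone problems, which need not be LO problems. Theorem 5.5 concerns convergence from every starting point, and we do not know whether the failing orbits can always be made attracting. It is also open whether Theorem 4.5 has a counterpart for symmetric cones.
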